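# A SHORT PROOF OF THE $L_p$-CONVERGENCE OF A GIRSANOV THEOREM BASED PARTICLE FILTER UNDER A MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem of Särkkä and Moulines for the Girsanov theorem based particle filter. For $p\ge2$, finitely many steps and exact simulation, the $L_p$ error of $N$ particles on bounded test functions is $O(N^{-1/2})$. The conditions are that initialization and resampling have errors of this order, and that the $p$th moment of the weights is bounded uniformly in the starting point. One leave-one-out identity replaces Rosenthal's inequality, the constants are explicit, and two of the four original assumptions are not needed. A variant of the calculation lowers the order of the moment to $1+p/2$. Examples show that the moment must be that of the weights actually used, and that the order $1+p/2$ cannot be lowered when unbounded measurement densities are allowed.

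***Index Terms*—** Girsanov theorem, particle filter, convergence, moment condition, leave-one-out identity

## 1. INTRODUCTION

This article concerns the filtering of a stochastic differential equation (SDE) from measurements taken at times $t_1<\dots<t_M$:

$$
\begin{aligned}
dX(t)&=f(X(t),t)\,dt+L(t)\,dB(t),\\
y_k&\sim\rho_k(y_k\mid X(t_k)).
\end{aligned}\tag{1}
$$

Here $X(t)\in\mathbb R^n$, $B$ is a standard Brownian motion, $L(t)$ is invertible, and $\rho_k$ is the measurement density. Särkkä and Moulines [1] proved that the particle filter of [2] for this model converges in $L_p$ under a moment condition on its weights. Our aim is a simpler proof of their theorem.

The classical $L_p$ theory [3, 4] assumes bounded weights. Moment conditions were used for $p=2,4$ in [5]. The proof for general $p$ in [1] goes through three lemmas, the first of which rests on Rosenthal's martingale inequality [6, Theorem 2.12]. Recent work on a single importance sampling step [7, 8] also assumes $p$ moments of the weights, and [7] uses the Marcinkiewicz–Zygmund inequality.

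We keep the usual induction over time and the usual treatment of normalization [3, 9], and simplify the probabilistic core. The only property of the sampling errors that we need is that each has mean zero given the sum of the others. This gives a one-line identity for the $p$th moment, from which the bound follows by the inequalities of Jensen, Hölder and Minkowski. No martingale inequality, symmetrization or conditional $L_p$ estimate is involved.

The resulting inequality (Lemma 3) is known for martingale differences, with the same constant, from Rio [10]. The way we prove it comes from Stein's method. The closest argument that we know is Chatterjee's proof of [11, Theorem 1.5(iii)], which uses exchangeable pairs and even exponents. We claim neither the inequality nor this device as new.

The whole proof is in Section 4. Sections 5–7 are complements and are not used in it.

## 2. THE PARTICLE FILTER

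The filter of [2] proposes paths from an SDE with another drift $g$ and corrects for this by a likelihood ratio. Put $u(x,t)=L^{-1}(t)\,(f(x,t)-g(x,t))$. The initial particles $x_0^{(1)},\dots,x_0^{(N)}$ are drawn independently from the law $\eta_0$ of $X(t_0)$.

**Algorithm 1.** *Step $k$ acts on the particles $x_{k-1}^{(i)}$ as follows.*

1. *Using new independent Brownian motions $B^{(i)}$, solve*
$$
dS^{(i)}=g(S^{(i)},t)\,dt+L(t)\,dB^{(i)},\qquad S^{(i)}(t_{k-1})=x_{k-1}^{(i)},
$$
*and put $\tilde x_k^{(i)}=S^{(i)}(t_k)$.*

2. *Form the weights $w_k^{(i)}=z_k^{(i)}\rho_k(y_k\mid\tilde x_k^{(i)})$, where*
$$
z_k^{(i)}=\exp\Big(\int_{t_{k-1}}^{t_k}u(S^{(i)},t)^T dB^{(i)}-\frac12\int_{t_{k-1}}^{t_k}|u(S^{(i)},t)|^2\,dt\Big).
$$

3. *Normalize the weights and resample to get $x_k^{(1)},\dots,x_k^{(N)}$.*

As in [1], we take as given what the construction presupposes: the SDEs are well posed and simulated exactly, and $z_k$ is a true likelihood ratio, that is, it has mean one from every starting point.

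## 3. MEASURE-THEORETICAL FORMULATION

Fix the measurements and write $\rho_k(x)=\rho_k(y_k\mid x)$. Let $\mathcal B(\mathbb R^n)$ be the set of bounded Borel functions, and let $\|\cdot\|_p$ be the $L_p$ norm of a random variable. Denote by $Q_k$ and $\Pi_k$ the transition kernels over $[t_{k-1},t_k]$ of the model SDE and the importance SDE. The exact filter is

$$
K_k\phi=Q_k(\rho_k\phi),\qquad \alpha_k(\phi)=\eta_{k-1}(K_k\phi),\qquad \eta_k(\phi)=\frac{\alpha_k(\phi)}{\alpha_k(1)},
$$

where $\alpha_k(1)>0$ is required for $\eta_k$ to be defined. Its particle approximations are

$$
\tilde\alpha_k^N=\frac1N\sum_{i=1}^N w_k^{(i)}\delta_{\tilde x_k^{(i)}},\qquad
\tilde\eta_k^N=\frac{\tilde\alpha_k^N}{\tilde\alpha_k^N(1)},\qquad
\eta_k^N=\frac1N\sum_{i=1}^N\delta_{x_k^{(i)}}.
$$

If all the weights vanish, $\tilde\eta_k^N$ may be any probability measure.

Let $\mathbb E_x$ refer to one particle started at $x$. By Girsanov's theorem [12, Theorem 3.5.1], $B-\int u\,dt$ is a Brownian motion under the measure with density $z_k$. Under that measure $S$ therefore solves the SDE in (1), and so

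$$
\mathbb E_x[w_k\,\phi(\tilde x_k)]=K_k\phi(x).\tag{2}
$$

We use only two facts about the sampling step, as in the theory of random-weight filters [13, 14]. The weights are nonnegative and satisfy (2). Given the $\sigma$-algebra $\mathcal G_{k-1}$ generated by the earlier steps, the pairs $(\tilde x_k^{(i)},w_k^{(i)})$ are independent, the $i$th being started at $x_{k-1}^{(i)}$.

In [1] the weight is written in two ways, which are treated as the same. One is the path weight $z_k\rho_k$ of Algorithm 1 (equations (6), (23) and (30) there). The other is the endpoint weight $\rho_k\,dQ_k/d\Pi_k$ (equations (10) and (11) there). Both have the two properties above, so our results hold for either. Throughout, $w_k$ is the weight that the filter uses. Section 6 shows why this matters.

## 4. $L_p$ CONVERGENCE THEORY

We prove the following form of [1, Theorem 2].

**Theorem 2.** *Let $p\ge2$. In the setting of Sections 2 and 3, assume that for $k=1,\dots,M$ there are finite constants $m_k$ and $\hat c_k$ such that*

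1. *the weights satisfy $\sup_x\mathbb E_x[w_k^p]\le m_k^p$;*

2. *the resampling satisfies $\|\eta_k^N(\phi)-\tilde\eta_k^N(\phi)\|_p\le\hat c_k\|\phi\|_\infty/\sqrt N$ for all $N$ and all $\phi\in\mathcal B(\mathbb R^n)$.*

*Then, for all $N\ge1$, $k=0,\dots,M$ and $\phi\in\mathcal B(\mathbb R^n)$,*

$$
\|\eta_k^N(\phi)-\eta_k(\phi)\|_p\le\frac{c_k\|\phi\|_\infty}{\sqrt N},\tag{3}
$$

*where $c_0=2\sqrt{p-1}$ and*

$$
c_k=\hat c_k+\frac{2m_k}{\alpha_k(1)}\big(2\sqrt{p-1}+c_{k-1}\big).
$$

The $p$th power of (3) is the conclusion in [1], and our two assumptions are its assumptions 3 and 4. Its other two assumptions, bounded $\rho_k$ and Feller kernels, are not needed. The range $p\ge2$ is also that of [1], where it is stated in Lemma 3.

The proof needs one lemma.

**Lemma 3.** *Let $p\ge2$ and $V=\xi_1+\dots+\xi_N$, where $\xi_i\in L_p$ and $\mathbb E[\xi_i\mid V-\xi_i]=0$ for each $i$. Then*

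$$
\|V\|_p^2\le(p-1)\sum_{i=1}^N\|\xi_i\|_p^2.
$$

*Proof.* Let $\psi(v)=v|v|^{p-2}$, so that $\psi'(v)=(p-1)|v|^{p-2}$. Since $|V|^p=\sum_i\xi_i\psi(V)$ and $\mathbb E[\xi_i\psi(V-\xi_i)]=0$, we have

$$
\|V\|_p^p=\sum_i\mathbb E\big[\xi_i\big(\psi(V)-\psi(V-\xi_i)\big)\big]
=(p-1)\sum_i\int_0^1\mathbb E\big[\xi_i^2\,|V-t\xi_i|^{p-2}\big]\,dt.\tag{4}
$$

Now $V-t\xi_i=(1-t)V+t\,\mathbb E[V\mid V-\xi_i]$, so $\|V-t\xi_i\|_p\le\|V\|_p$ by Jensen's inequality. By Hölder's inequality, the last expectation in (4) is thus at most $\|\xi_i\|_p^2\|V\|_p^{p-2}$. Unless $V=0$, divide by $\|V\|_p^{p-2}$. □

*Proof of Theorem 2.* We may take $\|\phi\|_\infty\le1$. The case $k=0$ is Lemma 3 with $\xi_i=(\phi(x_0^{(i)})-\eta_0(\phi))/N$.

Suppose that (3) holds at step $k-1$, and put $\varepsilon=\tilde\alpha_k^N-\alpha_k$. Then

$$
\varepsilon(\phi)=\sum_{i=1}^N\xi_i+(\eta_{k-1}^N-\eta_{k-1})(K_k\phi),\qquad
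\xi_i=\frac{w_k^{(i)}\phi(\tilde x_k^{(i)})-K_k\phi(x_{k-1}^{(i)})}{N}.\tag{5}
$$

By (2) and assumption 1, $\|K_k\phi\|_\infty\le m_k$ and $\|\xi_i\|_p\le2m_k/N$. Each $\xi_i$ has mean zero given $\mathcal G_{k-1}$ and the other $\xi_j$, hence also given the sum of the other $\xi_j$. Applying Lemma 3 to the first term of (5) and the induction hypothesis to the second, we get

$$
\|\varepsilon(\phi)\|_p\le\frac{m_k\,(2\sqrt{p-1}+c_{k-1})}{\sqrt N}.\tag{6}
$$

Next, $\tilde\alpha_k^N(\phi)=\tilde\eta_k^N(\phi)\,\tilde\alpha_k^N(1)$, even when all the weights vanish. Therefore

$$
\tilde\eta_k^N(\phi)-\eta_k(\phi)=\frac{\varepsilon(\phi)-\tilde\eta_k^N(\phi)\,\varepsilon(1)}{\alpha_k(1)}.\tag{7}
$$

As $|\tilde\eta_k^N(\phi)|\le1$, the $L_p$ norm of (7) is at most $2/\alpha_k(1)$ times the right side of (6). Adding the resampling error $\hat c_k/\sqrt N$ gives (3). □

Any other initialization that satisfies (3) at $k=0$ works equally well, with its own $c_0$. Lemma 3 also shows that multinomial resampling satisfies assumption 2 with $\hat c_k=2\sqrt{p-1}$.

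## 5. RELAXING THE MOMENT ASSUMPTION

The normalized error (7) is never larger than $2$, so large values of $\varepsilon$ need not be counted in full. Clipping the function $\psi$ in (4) exploits this and saves moments when $p>2$. We are not aware of an earlier statement of the resulting exponent.

**Proposition 4.** *Let $p\ge2$ and $r=1+p/2$. In Theorem 2, replace assumption 1 by $\sup_x\mathbb E_x[w_k^r]\le m_k^r$. Then (3) still holds, with other constants $c_k$ independent of $N$ and $\phi$.*

*Proof.* Let $T(v)=\max(-1,\min(v,1))$ and $\tau(v)=|T(v)|$. The function $\tau$ is subadditive, $|T(v)-T(v')|\le2\tau(v-v')$, and $\tau(v)^a\le|v|^b$ whenever $0<b\le a$. Below, $C$ denotes constants depending only on $p$ and $m_k$.

We repeat the induction step, with $\|\phi\|_\infty\le1$ and $\xi_i$ as in (5), and first work conditionally on $\mathcal G_{k-1}$. The $\xi_i$ are then independent and centered, with $\|\xi_i\|_r\le2m_k/N$. Put

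$$
V=\sum_i\xi_i,\qquad V_i=V-\xi_i,\qquad s=\|\tau(V)\|_p,\qquad \Psi=\psi\circ T.
$$

We have $v\Psi(v)\ge\tau(v)^p$. The mean value theorem and $\tau(V)\le\tau(V_i)+\tau(\xi_i)$ give

$$
|\Psi(V)-\Psi(V_i)|\le C\,\tau(\xi_i)\big(\tau(V_i)^{p-2}+\tau(\xi_i)^{p-2}\big).
$$

Arguing as in (4), and using independence and $\tau(\xi_i)^{p-1}\le|\xi_i|^{p/2}$, we obtain

$$
s^p\le\sum_i\mathbb E\big[\xi_i(\Psi(V)-\Psi(V_i))\big]
\le C\sum_i\Big(\mathbb E[\xi_i^2]\,\|\tau(V_i)\|_p^{p-2}+\mathbb E|\xi_i|^r\Big).
$$

Since $2\le r\le p$ and $r/p\ge1/2$, we have $\mathbb E[\xi_i^2]\le CN^{-2}$ and

$$
\|\tau(V_i)\|_p\le s+(\mathbb E|\xi_i|^r)^{1/p}\le s+CN^{-1/2}.
$$

Hence $\sigma=s\sqrt N$ satisfies $\sigma^p\le C(\sigma+C)^{p-2}+C$, which forces $\sigma\le C$. This bound is deterministic, so it also holds without the conditioning.

We still have $\|K_k\phi\|_\infty\le m_k$. Thus (5) and the induction hypothesis give $\|\tau(\varepsilon(\phi))\|_p\le(C+m_kc_{k-1})/\sqrt N$. Finally,

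$$
|\tilde\eta_k^N(\phi)-\eta_k(\phi)|\le\max\{2,1/\alpha_k(1)\}\,\big(\tau(\varepsilon(\phi))+\tau(\varepsilon(1))\big).
$$

Indeed, this follows from (7) if both $|\varepsilon(\phi)|$ and $|\varepsilon(1)|$ are at most $1$, and otherwise the right side is at least $2$. Assumption 2 completes the step. □

## 6. EXAMPLE: ROTATING DRIFT

Here we show that a moment bound on the endpoint weight does not give (3) for a filter that uses the path weight. Take $n=2$, $t_0=0$, $t_1=1$, $X(0)=0$, $L=I$, $g=0$ and

$$
f(x)=\omega Jx,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\omega=2\pi.
$$

Let the measurement be uninformative, with $\rho_1\equiv1$, and use multinomial resampling. Since $e^{\omega Jt}$ is a rotation and $e^{\omega J}=I$, both $Q_1(x,\cdot)$ and $\Pi_1(x,\cdot)$ equal $\mathcal N(x,I)$. The endpoint weight is therefore identically $1$.

The path weight from the origin is

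$$
Z_\omega=\exp\Big(\omega\int_0^1(JB)^TdB-\frac{\omega^2}{2}A\Big),\qquad A=\int_0^1|B|^2\,dt.
$$

Girsanov exponentials of drifts with linear growth have mean one [12, Corollary 3.5.16]. Under the density $Z_{2\omega}$ the process $B$ has drift $2\omega JB$. It is then $e^{2\omega Jt}$ times a planar Brownian motion, so the law of $A$ is unchanged. As $Z_\omega^2=Z_{2\omega}e^{\omega^2A}$,

$$
\mathbb E[Z_\omega^2]=\mathbb E\big[e^{\omega^2A}\big]\ge\mathbb E\exp\Big(\omega^2\Big(\int_0^1B_1\,dt\Big)^2\Big)=\infty,
$$

because $\int_0^1B_1\,dt\sim\mathcal N(0,1/3)$ and $\omega^2>3/2$.

Let $\phi$ be the sign of the first coordinate, so that $\eta_1(\phi)=0$. Replacing $B$ by $-B$ preserves the weight and reverses this sign. The signs $\phi(\tilde x_1^{(i)})$ are thus independent, symmetric and independent of the weights. It follows that

$$
N\,\mathbb E\big[\tilde\eta_1^N(\phi)^2\big]
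=\mathbb E\left[\frac{N^{-1}\sum_i(w_1^{(i)})^2}{\big(N^{-1}\sum_iw_1^{(i)}\big)^2}\right]\longrightarrow\infty,
$$

by the strong law of large numbers and Fatou's lemma. The resampling error is $O(N^{-1/2})$, so (3) fails for every $p\ge2$. For Algorithm 1, the moment condition of [1] must therefore be read in its pathwise form [1, Eq. (30)].

## 7. EXAMPLE: SINGULAR MEASUREMENT DENSITY

We next show that the order $1+p/2$ in Proposition 4 cannot be lowered. Given $p\ge2$ and $1\le q<1+p/2$, choose $\beta$ with $q<\beta<1+p/2$. Take $n=1$, $t_0=0$, $t_1=1$, $X(0)=0$, $L=1$, $f=g=0$, $y_1=0$ and

$$
\rho_1(y\mid x)=\kappa\,|y-x|^{-1/\beta}\,\mathbf 1\{0<|y-x|\le1\},
$$

where $\kappa$ normalizes the density. Then $\sup_x\mathbb E_x[w_1^q]\le\int\rho_1(x)^q\,dx<\infty$. On the other hand, a particle started at the origin has $\mathbb P(w_1>v)\ge cv^{-\beta}$ for some $c>0$ and all large $v$.

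Put $a=\alpha_1(1)$ and $\phi=\operatorname{sign}$, so that $\eta_1(\phi)=0$. The $N$ events

$$
\Big\{w_1^{(i)}>6aN,\ \ \sum_{j\ne i}w_1^{(j)}\le2aN\Big\},\qquad i=1,\dots,N,
$$

are disjoint. By independence and Markov's inequality, each has probability at least $\frac c2(6aN)^{-\beta}$ for large $N$. On each of them one particle carries more than $3/4$ of the total weight, so $|\tilde\eta_1^N(\phi)|>1/2$. Hence, for some $c'>0$ and all large $N$,

$$
N^{p/2}\,\mathbb E|\tilde\eta_1^N(\phi)|^p\ge c'N^{1+p/2-\beta}\longrightarrow\infty.
$$

Thus (3) fails for every resampling scheme that satisfies assumption 2.

## 8. CONCLUSION AND DISCUSSION

The theorem of Särkkä and Moulines follows from two identities: (4) for the sampling error and (7) for the normalization. The SDE enters only through (2), so the proof applies unchanged to other filters with nonnegative unbiased weights and conditionally independent sampling, under the same two assumptions.

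The limitations of [1] concerning time and simulation remain. The constants $c_k$ may grow exponentially in $k$, and discretization of the SDEs is not treated. The moment bound, even in the weaker form of Proposition 4, is still required uniformly in the starting point.
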